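# Two-Player Games that Calibrate their Own Proxy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The proxy-Lagrangian game of Cotter, Jiang and Sridharan handles non-differentiable constraints by letting one player optimize tractable proxies while the other observes the true constraints. Its guarantee only compares with models that satisfy the *proxy* constraints, so it promises no more than solving the relaxed problem would.

We prove a guarantee with a stronger comparator. Our multiplier player competes with every model that is certified by the best monotone recalibration of each proxy, up to a margin $\sigma$ proportional to the other player's average regret. The recalibrations are unknown and may be discontinuous. The proxies need not be upper bounds, and neither swap regret nor Slater's condition is required. Accuracy $\epsilon$ takes $\tilde O(1/\epsilon^2)$ noisy evaluations of the true functions, with polylogarithmic dependence on $1/\sigma$ and on the number $m$ of constraints. This is optimal up to logarithmic factors.

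The output is a stochastic classifier, and this is necessary: returning a single model takes $\Omega(\min\{m,\sigma^{-2}\}/\epsilon^2)$ evaluations. For non-convex proxies accessed through an oracle, we prove the corresponding result with concave recalibrations.

## 1 Introduction

This paper is about minimizing an objective under $m\ge1$ inequality constraints:
$$
\min_{\theta\in\Theta}\ g_0(\theta)\qquad\text{s.t.}\quad g_i(\theta)\le 0\ \text{ for all } i\in[m]. \tag{1}
$$
In a fairness problem, for example, $g_i(\theta)$ might be a classifier's false negative rate on group $i$, minus an allowed level. Such functions pose three difficulties:

1. They depend on data, so only noisy estimates are cheap.
2. They have no useful gradients, so training must use a proxy $\tilde g_i$, such as a hinge loss.
3. The relationship between $\tilde g_i$ and $g_i$ is unknown, and differs from one constraint to the next.

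Cotter, Jiang and Sridharan (2018), henceforth CJS, address the first two with a game in which only one player uses the proxies. We address the third, in the following version of their setting.

**Definition 1.** Let $g,\tilde g:\Theta\to[-1,1]^{m+1}$, with coordinates $0,\dots,m$, be the true functions and their proxies. A *sample* at $\theta$ is a random vector $\hat g\in[-1,1]^{m+1}$ whose mean, given the past, is $g(\theta)$. In each round the $\lambda$-player chooses $\lambda\in\mathbb R_+^{m+1}$ with $\|\lambda\|_1\le1$, and the $\theta$-player chooses $\theta\in\Theta$ and suffers the loss
$$\mathcal L_\theta(\theta,\lambda):=\langle\lambda,\tilde g(\theta)\rangle .$$

CJS take $\tilde g_0=g_0$ and assume $\tilde g_i\ge g_i$. We assume neither.

### 1.1 Dealing with Loose Proxies

In the main theorem of CJS (their Theorem 2), $\lambda$ lies in the simplex, the $\theta$-player has average external regret $\epsilon_\theta$, and the $\lambda$-player has average swap regret $\epsilon_\lambda$. A weighted mixture $\bar\theta$ of the iterates then satisfies
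$$
\mathbb E\,g_0(\bar\theta)\le\inf_{\theta^*:\ \tilde g_i(\theta^*)\le0\ \forall i\in[m]}g_0(\theta^*)+\frac{\epsilon_\theta+\epsilon_\lambda}{\bar\lambda_0},
\qquad
\max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le\frac{\epsilon_\lambda}{\bar\lambda_0}. \tag{2}
$$
Here $\bar\lambda_0$ is the average weight on the objective. They bound it below by assuming that some model satisfies all proxy constraints with a Slater margin $\gamma>0$. Their algorithms achieve $\epsilon_\lambda=O(\sqrt{m\log(m+1)/T})$ in $T$ rounds.

As CJS point out, the comparator in (2) is that of the relaxed problem. The following example shows that their hypotheses cannot give more.

**Example 1.** Let $\Theta=[-1,1]$, $g_0=\tilde g_0=-\theta$, $\tilde g_1=\theta$ and $g_1=\max\{-1,4\theta-3\}\le\tilde g_1$. Alternating $\theta=\pm1$ against $\lambda=(\frac12,\frac12)$ gives $\epsilon_\theta=\epsilon_\lambda=0$. No feasible mixture of these iterates has objective below $0$, yet the optimum of (1) is $-3/4$.

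In this example the proxy orders the models correctly. Only its threshold is wrong: it should be $3/4$ rather than $0$.

### 1.2 Introducing Envelopes

We replace the assumed bound $g_i\le\tilde g_i$ with the best bound that actually holds.

**Definition 2.** For nonempty $P\subseteq\Theta$ and $L\ge1$, the *monotone envelope* and the *concave envelope* of $g_i$ on $P$ are
$$
\psi_i(z):=\sup\{g_i(\theta):\theta\in P,\ \tilde g_i(\theta)\le z\},\qquad
\phi_i(z):=\min_{0\le a\le L}\ \sup_{\theta\in P}\big[g_i(\theta)+a(z-\tilde g_i(\theta))\big].
$$
Values below $-1$, including an empty supremum, are raised to $-1$.

Thus $\psi_i$ is the smallest nondecreasing function with $g_i\le\psi_i(\tilde g_i)$ on $P$. We always have $\psi_i\le\phi_i$. Under the assumptions of CJS,
$$
\psi_i(z)\le\phi_i(z)\le z\qquad\text{for all }z\ge-1. \tag{3}
$$
The set $P$ only has to contain the models that the $\theta$-player plays, and a smaller $P$ gives smaller envelopes. Our algorithms are never told the envelopes.

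### 1.3 Contributions

The table compares the guarantees at accuracy $O(\epsilon)$. It suppresses $L$, the diameter of $\Theta$ and gradient bounds. Throughout, $\tilde O$ hides logarithmic factors, including those in $m$ and $1/\sigma$.

| | Comparator $\theta^*$ must satisfy | Needs $\tilde g_i\ge g_i$ and Slater | Samples |
|---|---|---|---|
| CJS | $\tilde g_i(\theta^*)\le0$ | yes | $\tilde O(m/\gamma^2\epsilon^2)$ |
| Theorem 1 | $\phi_i(\tilde g_i(\theta^*))\le\epsilon$ | no | $\tilde O(1/\epsilon^2)$ |
| Theorem 2 | $\psi_i(\tilde g_i(\theta^*)+\sigma)\le\epsilon$ | no | $\tilde O(1/\epsilon^2)$ |

Section 3 gives Theorem 1, which covers both $\theta$-players considered by CJS: an oracle for non-convex proxies, and SGD for convex ones.

Section 4 gives our main result, Theorem 2. It asks the $\theta$-player only for low external regret. The $\lambda$-player now moves second and reads the values of the proxies, which CJS do not require. Section 5 recovers the guarantee of CJS, including a support of $m+1$ models, and Section 6 gives lower bounds.

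Our bounds have more logarithmic factors than those of CJS, so for fixed $m$ and $\gamma$ the gain is in the comparator and the assumptions. We have not optimized constants.

## 2 Related Work

The proxy-Lagrangian has been applied to many rate constraints (Cotter et al., 2018b) and to separate training and validation sets (Cotter et al., 2018a). Chen et al. (2021) use the same division of labor for overparameterized networks. Narasimhan et al. (2019) replace swap regret with external regret, obtaining a $\tilde O(T^{-1/4})$ rate on constrained problems. To our knowledge, all earlier guarantees for such games measure the comparator with the given proxies. Agarwal et al. (2018) compete with the true optimum, but need an oracle for the true functions.

When both players see the same functions, logarithmic dependence on $m$ is classical (Arora et al., 2012), and Slater's condition is known to be avoidable (Sinha and Vaze, 2024; Yu et al., 2026). Run on the proxies, these methods solve the relaxed problem. Theorem 1 uses the standard multiplicative update and exponential potential. Its additional observation is that unknown slopes can be absorbed into the potential.

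Envelopes are relatives of the calibration functions used to analyze surrogate losses (Bartlett et al., 2006; Awasthi et al., 2022). The closest model to ours is that of Jiang et al. (2020), who treat a black-box metric as an unknown monotone function of several surrogates. They have no constraints, and prove convergence to a stationary point under smoothness assumptions.

Algorithm 2 borrows weight doubling from Clarkson (1995), and its multipliers imitate the gradient of a logarithmic barrier. Its one-dimensional case is a form of noisy binary search (Karp and Kleinberg, 2007).

### 2.1 Alternative Approaches

One could tune the proxy thresholds on validation data. Lam and Qian (2019) do this for a low-dimensional parameter, on a grid whose size is typically exponential in that dimension. Hou and Roald (2020) tune a single safety parameter, and leave separate tuning of individual constraints as future work. We must tune one threshold per constraint.

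One could also use a switching subgradient method (Polyak, 1967; Lan and Zhou, 2020), stepping along the proxy of a violated true constraint. Estimating the constraints in each of roughly $\sigma^{-2}$ steps costs roughly $\sigma^{-2}\epsilon^{-2}$ samples. Theorem 3 shows that, for large $m$, every method returning a single model pays this price.

## 3 Starting Point: Concave Envelopes

Fix $\epsilon,\delta\in(0,1)$. Both of our algorithms are *tests*. A test receives targets $b\in[-1,1]^{m+1}$, and either rejects or accepts with a list of models. An execution is *sound* if it rejects, or if the average of $g_i$ over its list is at most $b_i+2\epsilon$ for every $i$.

We optimize by *bisection* over the targets $b(v):=(v,\epsilon,\dots,\epsilon)$. First test $v=1$, giving up if it is rejected. Then halve $[-1,1]$ repeatedly, keeping the lower half when the midpoint is accepted and the upper half otherwise. Stop after $K:=1+\lceil\log_2(2/\epsilon)\rceil$ tests in total, and let $\bar\theta$ be uniform on the last accepted list.

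**Lemma 1.** *Let $v^*\in[-1,1]$. If every executed test is sound, and every executed test with $v\ge v^*$ accepts, then $\mathbb E\,g_0(\bar\theta)\le v^*+3\epsilon$ and $\max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le3\epsilon$.*

*Proof.* The lower endpoint never exceeds $v^*$, and the final interval has length at most $\epsilon$. So the last accepted level is at most $v^*+\epsilon$. Now apply soundness. ∎

Our first test has parameters $\kappa,\eta,J,n$, which are set in Theorem 1.

```
Algorithm 1. MultiplicativeTest(b)
1  Make up to J attempts:
2      Restart the θ-player, and set λ_i(1) = κ for i = 0,…,m
3      For t = 1,…,n:
4          Announce λ(t), receive θ(t), and draw a sample ĝ(t) at θ(t)
5          Set λ_i(t+1) = λ_i(t)·(1 + η(ĝ_i(t) − b_i − ε/2)) for all i
6          If ‖λ(t+1)‖₁ > 1, abandon this attempt
7      If the attempt was not abandoned, accept with θ(1),…,θ(n)
8  Reject
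```

**Theorem 1.** *Let $\phi_i$ be the concave envelopes on a fixed set $P$ containing all possible plays of the $\theta$-player. Suppose that there are $0\le\rho\le\epsilon/(4L)$ and $C\ge0$ such that, in each attempt and for each $\theta\in\Theta$,*
$$
\mathbb E\sum_t\Big[\mathcal L_\theta(\theta^{(t)},\lambda^{(t)})-\mathcal L_\theta(\theta,\lambda^{(t)})-\rho\|\lambda^{(t)}\|_1\Big]\le C, \tag{4}
$$
*where the sum is over the rounds played and the expectation is conditional on earlier attempts. Run the bisection with Algorithm 1 and*
$$
\kappa=\frac{\epsilon}{32L(m+1)},\quad
\eta=\min\Big\{\frac{\epsilon}{25},\frac1{4LC}\Big\},\quad
J=\Big\lceil\log_2\frac{2K}\delta\Big\rceil,\quad
n=\Big\lceil\frac4{\eta\epsilon}\ln\frac{KJ}{\kappa\delta}\Big\rceil .
$$
*Let $\theta^*$ be any finitely supported random model with $\phi_i(\mathbb E\,\tilde g_i(\theta^*))\le\epsilon$ for all $i\in[m]$. Then, with probability at least $1-\delta$,*
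$$
\mathbb E\,g_0(\bar\theta)\le\phi_0\big(\mathbb E\,\tilde g_0(\theta^*)\big)+3\epsilon,
\qquad
\max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le3\epsilon .
$$

*Proof.* In Appendix A.1. ∎

An oracle that minimizes $\mathcal L_\theta(\cdot,\lambda/\|\lambda\|_1)$ to within $\rho$ satisfies (4) with $C=0$, without any convexity. In that case $\eta=\epsilon/25$, and there are $\tilde O(1/\epsilon^2)$ oracle calls, each followed by one sample. Lemma 2 below covers SGD.

Mixtures of oracle outputs cannot in general attain the monotone envelope. In Example 1, an exact oracle may always return $\pm1$, and every mixture of these points has $\mathbb E\,g_1=-\mathbb E\,g_0$. To do better we let the $\theta$-player move first.

## 4 Monotone Envelopes

Fix a margin $\sigma\in(0,1)$. Let $N$ be the smallest power of two with $N\ge1+4/\sigma$, and rescale the proxies as
$$
x_i(\theta):=\frac{2(\tilde g_i(\theta)+1)}{\sigma}\in[0,N-1].
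$$
A *dyadic interval* is a set $[j2^d,(j+1)2^d)\subseteq[0,N)$ with integers $j,d\ge0$. Put $H:=(1+\log_2N)^2$ and $\delta':=\delta/(5K)$. Let $n$ be the smallest positive integer such that
$$
n\ge\frac{120^2\,\ell^2H}{\epsilon^2},\qquad\text{where }\ \ell:=\ln\frac{2(m+1)Nn^2}{\delta'}, \tag{5}
$$
and let $T\ge8n$.

```
Algorithm 2. DyadicTest(b)
1  Restart the θ-player. For i = 0,…,m, set the cap r_i = N, the weight w_i = 1,
   and the counters k[i,B] = S[i,B] = 0 for every dyadic interval B
2  For t = 1,…,T, stopping after the round in which the n-th sample is drawn:
3      Receive θ(t), and let x_i = x_i(θ(t))
4      If x_i ≥ r_i for some i, play the unit vector λ(t) = e_i
       and go to the next round                              // "blocked" round
5      Let B_i be the longest dyadic interval with x_i ∈ B_i ⊆ [0, r_i)
6      Play λ_i(t) = π_i/|B_i|, where π_i = w_i/Σ_j w_j      // "open" round
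7      With probability p = 8n/T, draw a sample ĝ at θ(t), and for every i:
8          Add 1 to k[i,B_i], and add (ĝ_i − b_i)/2 to S[i,B_i]
9          If S[i,B_i] > √(2ℓ·k[i,B_i]), set r_i = (right endpoint of B_i) − 1
10         If Σ_B S[i,B] ≥ 14√(nH), double w_i and zero all counters of index i
11 If n samples were drawn and their average is at most b_i + ε for every i,
   accept with the n sampled models. Otherwise reject
```

**Theorem 2.** *Fix $\theta^*\in\Theta$, and run the bisection with Algorithm 2. Suppose that in each test, with probability at least $1-\delta'$, the rounds played satisfy*
$$
\frac1T\sum_t\Big[\mathcal L_\theta(\theta^{(t)},\lambda^{(t)})-\mathcal L_\theta(\theta^*,\lambda^{(t)})\Big]\le\frac\sigma8 . \tag{6}
$$
*Let $\psi_i$ be the monotone envelopes on the set of models actually played, or on any larger set. Then the following holds with probability at least $1-\delta$. If*
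$$
\psi_i(\tilde g_i(\theta^*)+\sigma)\le\epsilon\quad\text{for all }i\in[m], \tag{7}
$$
*then $\bar\theta$ is nearly optimal and nearly feasible:*
$$
\mathbb E\,g_0(\bar\theta)\le\psi_0(\tilde g_0(\theta^*)+\sigma)+3\epsilon,
\qquad
\max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le3\epsilon. \tag{8}
$$
*The procedure plays at most $KT$ rounds, and its number of samples is at most*
$$
Kn=O\Big(\frac1{\epsilon^2}\,\log\frac2\epsilon\ \log^2\frac2\sigma\ \log^2\frac{2m}{\epsilon\sigma\delta}\Big).
$$

*Proof.* In Appendix A.2. ∎

The cap $r_i$ excludes proxy values that the samples have shown to be unsafe. Below the cap, violations can hide in the noise: an interval holding $k$ samples can conceal a total violation of about $\sqrt k$. A large total violation therefore requires many intervals.

Only a few dyadic intervals are close to $x_i(\theta^*)$ relative to their own length. Playing in any of the others costs the $\theta$-player a large regret, because the multiplier is inversely proportional to that length. Line 10 shifts weight to the indices for which this is happening, so that one regret bound controls all $m+1$ indices together.

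The proof uses the proxies only through their values. Values accurate to within $\zeta$ therefore suffice, provided that the right side of (6) is reduced by $\zeta$ and $\sigma$ is replaced by $\sigma+\zeta$ in (7) and (8).

SGD meets the hypotheses of both theorems.

**Lemma 2.** *Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $R$, and let the proxies be convex. Suppose that the $\theta$-player runs projected SGD, using stochastic subgradients of $\mathcal L_\theta(\cdot,\lambda^{(t)})$ whose norms are at most $G\|\lambda^{(t)}\|_1$.*

*(a) With step size $\epsilon/(2LG^2)$, condition (4) holds with $\rho=\epsilon/(4L)$ and $C=LR^2G^2/\epsilon$.*

*(b) With step size $R/(G\sqrt T)$, condition (6) holds with probability at least $1-\delta'$ whenever $T\ge64R^2G^2\big(1+\sqrt{2\ln(1/\delta')}\big)^2/\sigma^2$.*

*Proof.* In Appendix B. ∎

Theorem 2 thus takes $\tilde O(\epsilon^{-2}+R^2G^2\sigma^{-2})$ SGD steps, for arbitrary true functions. In Example 1, taking $\theta^*=3/4$ and $\sigma=\epsilon/4$ gives objective at most $-3/4+4\epsilon$. The theorem can also reach the true optimum in classification.

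**Example 2.** Let $\Theta$ be the unit ball. On group $i\in\{0,\dots,m\}$, suppose that the label times the feature vector equals $\mu_i+\nu_i$, where $\|\mu_i\|\le1$ and $\nu_i$ is spherically symmetric. The distribution function $F_i$ of one coordinate of $\nu_i$ is unknown and $\beta$-Lipschitz, with $\beta\ge1$. We minimize the error rate $\mathrm{err}_0$ subject to $\mathrm{err}_i\le\alpha_i$.

Use the linear proxies $\tilde g_i(\theta)=-\langle\theta,\mu_i\rangle$, which are not upper bounds. Then $\mathrm{err}_i(\theta)=F_i(\tilde g_i(\theta)/\|\theta\|)$ for $\theta\ne0$. Let $\theta^*$ be any feasible unit vector whose error rates are all below $1/2-\epsilon$, and put $\sigma=\epsilon/\beta$.

The number $z=\tilde g_i(\theta^*)+\sigma$ satisfies $F_i(z)\le\mathrm{err}_i(\theta^*)+\epsilon<1/2$, so $z<0$. Hence every $\theta\in\Theta$ with $\tilde g_i(\theta)\le z$ has $\mathrm{err}_i(\theta)\le F_i(z)$. So (7) holds, and (8) bounds the objective by $\mathrm{err}_0(\theta^*)+4\epsilon$.

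## 5 Overall Procedure

The first phase runs the bisection with either test. Combining Equation (3) with Theorem 1 for $L=1$, or with Theorem 2 for $\sigma=\epsilon$, recovers the comparator of CJS.

**Corollary 1.** *Suppose that $\tilde g_0=g_0$, and that $\tilde g_i\ge g_i$ and $\tilde g_i(\theta^*)\le0$ for all $i\in[m]$. With probability at least $1-\delta$, we obtain $\mathbb E\,g_0(\bar\theta)\le g_0(\theta^*)+4\epsilon$ and $\max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le3\epsilon$. This takes $\tilde O(1/\epsilon^2)$ calls to an $(\epsilon/4)$-approximate oracle, or $\tilde O((1+R^2G^2)/\epsilon^2)$ SGD steps in the setting of Lemma 2.*

### 5.1 Shrinking

The second phase reduces the support. Lemma 3 of CJS states that a linear program over the simplex with $m$ further linear inequalities has at most $m+1$ nonzero entries at each vertex. If $g$ can be evaluated exactly on the output models, as in their procedure, this gives a mixture of $m+1$ models with the same guarantees. Samples are also enough, using the grouping device of Maalouf et al. (2019).

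**Lemma 3.** *Given a distribution on $n\ge2$ models, $\tilde O(m/\epsilon^2)$ samples suffice to find a distribution on at most $m+1$ of them such that, with probability at least $1-\delta$, no $\mathbb E\,g_i$ increases by more than $\epsilon$.*

*Proof.* In Appendix B. ∎

## 6 Lower Bounds

The sample bound of Theorem 2 is nearly optimal, and attaining it requires a stochastic classifier even when the proxies are linear.

**Theorem 3.** *Let $\epsilon\le1/13$ and $\sigma\le1/6$. Consider instances with known linear proxies on a Euclidean unit ball, with envelopes taken on $P=\Theta$. Suppose that an algorithm draws at most $n$ samples at adaptively chosen points, and achieves (8) with probability at least $3/4$ for every such instance and every $\theta^*$ satisfying (7). Then:*

*(a) $n=\Omega(\epsilon^{-2}\log(1/\sigma))$, even if $m=1$.*

*(b) If $m\ge4$ and the output is always a single model, then $n=\Omega(\epsilon^{-2}\min\{m,\sigma^{-2}\})$.*

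*Proof.* In Appendix C. ∎

For $\sigma=\epsilon$ and $m=\lceil\epsilon^{-2}\rceil$, a single model therefore needs $\Omega(\epsilon^{-4})$ samples, while Theorem 2 uses $\tilde O(\epsilon^{-2})$. We do not know whether Theorem 2 extends to a $\lambda$-player who sees only one noisy estimate of the proxies in each round.

## A Proofs of Optimality and Feasibility Guarantees

We use the Hoeffding–Azuma inequality in the following form. Consider a sum of at most $k$ predictably selected martingale differences, each conditionally confined to an interval of length $2$. This sum exceeds $s>0$ with probability at most $e^{-s^2/(2k)}$.

### A.1 Proof of Theorem 1

**Soundness.** Put $y_i^{(t)}=\hat g_i^{(t)}-b_i-\epsilon/2$. Then $|y_i^{(t)}|\le5/2$ and $|\eta y_i^{(t)}|\le1/10$, so the multipliers stay positive. A successful attempt has $\lambda_i^{(n+1)}\le1$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
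$$
\frac1n\sum_{t=1}^n y_i^{(t)}\le\frac{\ln(1/\kappa)}{\eta n}+\frac{25\eta}4\le\frac\epsilon2 .
$$
So the average of $\hat g_i$ is at most $b_i+\epsilon$. For a given attempt and index, $\sum_t(g_i(\theta^{(t)})-\hat g_i^{(t)})$ exceeds $\epsilon n$ with probability at most $e^{-n\epsilon^2/2}\le\kappa\delta/(KJ)$. By a union bound, all tests are sound except with probability $(m+1)\kappa\delta\le\delta/2$.

**Acceptance.** Let $z=\mathbb E\,\tilde g(\theta^*)$ and $v^*=\phi_0(z_0)\in[-1,1]$, and consider a test with $v\ge v^*$. Then $b_i\ge\phi_i(z_i)$ for all $i$. By Definition 2, there are $a_i\in[0,L]$ such that
$$g_i(\theta)-b_i\le a_i(\tilde g_i(\theta)-z_i)\quad\text{for all }\theta\in P.$$
Let $a_i'=\max\{a_i,\epsilon/8\}\le L$. Because $\tilde g_i-z_i\ge-2$, replacing $a_i$ by $a_i'$ lowers the right side by at most $\epsilon/4$. Hence, on $P$,
$$
\frac{g_i(\theta)-b_i-\epsilon/2}{a_i'}\le\tilde g_i(\theta)-z_i-\frac{\epsilon}{4L}\le\tilde g_i(\theta)-z_i-\rho .
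$$
Define $\Psi_t=\sum_i\lambda_i^{(t)}/a_i'$. Given the past and $\theta^{(t)}$, the expected value of $\Psi_{t+1}-\Psi_t$ is at most
$$\eta\big(\langle\lambda^{(t)},\tilde g(\theta^{(t)})-z\rangle-\rho\|\lambda^{(t)}\|_1\big).$$
Sum over the rounds played, and apply (4) averaged over $\theta^*$. The final potential of the attempt has expectation at most
$$\frac{8(m+1)\kappa}{\epsilon}+\eta C\le\frac1{2L}.$$
An abandoned attempt ends with potential above $1/L$. By Markov's inequality, each attempt is therefore abandoned with conditional probability at most $1/2$.

All tests with $v\ge v^*$ thus accept, except with probability $K2^{-J}\le\delta/2$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

Consider one test, with targets $b$. Write $c_i=x_i(\theta^*)$. For a dyadic interval $B=[a,a+|B|)$, define
$$
q_i(B):=3+\frac{a-c_i}{|B|}.
$$
For each of the $1+\log_2N$ possible lengths, these values form an arithmetic progression with difference $1$ and at most $N$ terms. Therefore
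$$
\sum_{B:\ q_i(B)\ge1}\frac1{q_i(B)}\le(1+\log_2N)(1+\ln N)\le H. \tag{9}
$$

In an open round $t$, let $q_i^t=q_i(B_i)$, let $\pi^t$ be the vector used on line 6, and let $\xi_t\in\{0,1\}$ indicate whether a sample is drawn. Set $Q=64n/\ell$ and
$$
X_t=\sum_i\pi_i^tq_i^t,\qquad
Y_t=\sum_i\pi_i^t\min\{1,\max\{0,q_i^t/Q\}\}\in[0,1].
$$
Both are determined before $\xi_t$ is drawn. Let $T_o$ and $T_b$ be the numbers of open and blocked rounds.

**Good events.** Each of the following fails with probability at most $\delta'$.

*(E1)* Inequality (6) holds.

*(E2)* For every $i$, every dyadic $B$ and all $s,k\in[n]$, take the first $k$ samples that are numbered at least $s$ and have $B_i=B$, or all of them if there are fewer. The sum of $(\hat g_i-g_i)/2$ over these samples is at most $\sqrt{2\ell k}$.

This follows from Hoeffding–Azuma and a union bound, since $2(m+1)Nn^2e^{-\ell}=\delta'$.

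*(E3)* For every $i$, the sum of $g_i-\hat g_i$ over all samples is at most $\epsilon n$.

Here the failure probability is at most $(m+1)e^{-n\epsilon^2/2}\le\delta'$.

*(E4)* $\sum_{\text{open}}\xi_t\ge0.6\,pT_o-\ln(1/\delta')$.

*(E5)* $\sum_{\text{open}}\xi_tY_t\le2p\sum_{\text{open}}Y_t+\ln(1/\delta')$.

For the last two, note that conditionally $\mathbb E\,e^{-\xi_t}\le e^{-0.6p}$ and $\mathbb E\,e^{\xi_tY_t}\le e^{2pY_t}$. So $\exp\sum(0.6p-\xi_t)$ and $\exp\sum(\xi_t-2p)Y_t$ are supermartingales, and Markov's inequality applies.

With probability at least $1-5K\delta'=1-\delta$, these events hold in every test. We assume this from now on, and the rest of the argument is deterministic. By (E3) and line 11, every test is sound.

Assume (7), and let $v^*=\psi_0(\tilde g_0(\theta^*)+\sigma)$. By Lemma 1, it remains to show that a test with $v\ge v^*$ accepts. In such a test, Definition 2 gives, for every played model $\theta$ and every $i$,
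$$
x_i(\theta)\le c_i+2\quad\Longrightarrow\quad g_i(\theta)\le b_i. \tag{10}
$$

**Caps stay above the comparator.** We claim that $r_i\ge c_i+1$ at all times. This holds initially, because $c_i\le N-1$.

Suppose that line 9 fires on $B$. The counters for $(i,B)$ cover exactly the samples assigned to $B$ since the last reset of index $i$. By (E2), the sum of $g_i-b_i$ over these samples is positive. So one of them has $g_i>b_i$, and by (10) it has $x_i>c_i+2$. The right endpoint of $B$ thus exceeds $c_i+2$, and the new cap exceeds $c_i+1$. This proves the claim.

Line 9 can only lower the cap. Once it has fired on $B$, that interval is no longer contained in $[0,r_i)$, so index $i$ never uses it again. Consequently, just before a counter's latest update, its sum was at most $\sqrt{2\ell(k[i,B]-1)}$. An update adds at most $1$, and $\ell\ge1$. By Cauchy–Schwarz, at all times,
$$
S[i,B]\le\sqrt{(2\ell+1)\,k[i,B]}\le\sqrt{3\ell\,k[i,B]}. \tag{11}
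$$

**Consequences of low regret.** Let $B_i=[a,a+|B_i|)$ be chosen on line 5. Either $B_i=[0,N)$, or its dyadic parent extends beyond $r_i$. In both cases $r_i\le a+2|B_i|$. Since $c_i<r_i$, we get $q_i^t\ge1$, and hence $X_t\ge1$.

In an open round,
$$\langle\lambda^{(t)},x(\theta^{(t)})-c\rangle\ge\sum_i\pi_i^t(q_i^t-3)=X_t-3.$$
In a blocked round, the same inner product is at least $r_i-c_i\ge1$. Multiplying (6) by $2T/\sigma$ therefore gives
$$
T_b+\sum_{\text{open}}(X_t-3)\le T/4. \tag{12}
$$

This has two consequences. First, $n$ samples are drawn. Otherwise $T_b+T_o=T$, and (12) with $X_t\ge1$ gives $T_o\ge T/4$. Then (E4) gives at least $1.2n-\ell\ge n$ samples, a contradiction.

Second, $\sum_{\text{open}}X_t\le4T$. Since $Y_t\le X_t/Q$, event (E5) yields
$$
\sum_{\text{open}}\xi_tY_t\le\frac{8pT}{Q}+\ln\frac1{\delta'}=\ell+\ln\frac1{\delta'}. \tag{13}
$$

**The cost of a doubling.** Split the sampled rounds into *epochs* for index $i$. An epoch is completed in a round in which $w_i$ is doubled. Just before the counters are reset, (11), Cauchy–Schwarz and (9) give
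$$
14\sqrt{nH}\le\sum_BS[i,B]\le\sqrt{3\ell}\sum_B\sqrt{k[i,B]}\le\sqrt{3\ell H\sum_Bk[i,B]\,q_i(B)} .
$$
Here we used that every interval with $k[i,B]>0$ has $q_i(B)\ge1$. The last sum equals $\sum_{t\in\text{epoch}}q_i^t$, which is therefore at least $196n/(3\ell)\ge Q$. It follows that
$$\sum_{t\in\text{epoch}}\min\{1,q_i^t/Q\}\ge1.$$

During an epoch, $w_i$ is constant and $W=\sum_jw_j$ does not decrease, so $\pi_i^t$ is smallest in the epoch's last round. An epoch of index $i$ completed in round $t$ thus contributes at least $\pi_i^t$ to the left side of (13). Different epochs use different pairs of index and round, so these contributions add.

Let $W_t$ be the total weight at the start of round $t$. The sum of $\pi_i^t$ over the indices doubled in round $t$ equals $(W_{t+1}-W_t)/W_t$, which is at least $\ln(W_{t+1}/W_t)$. Summing over $t$, and using (13) and $W_1=m+1$,
$$
\ln W_{\text{final}}\le\ln(m+1)+\ell+\ln\frac1{\delta'}\le2\ell .
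$$
So each weight is doubled at most $2\ell/\ln2\le3\ell$ times.

**Acceptance.** Each index has at most $3\ell+1$ epochs, counting an unfinished one. By line 10, each epoch contributes at most $14\sqrt{nH}+1$ to the sum of $(\hat g_i-b_i)/2$. Over all $n$ samples, therefore,
$$
\frac1n\sum(\hat g_i-b_i)\le\frac2n\cdot4\ell\cdot15\sqrt{nH}=120\,\ell\sqrt{\frac Hn}\le\epsilon,
$$
by (5). The test accepts, and Lemma 1 gives (8).

Finally, $H=O(\log^2(2/\sigma))$, and the smallest $n$ satisfying (5) has $\ell=O(\log(2m/(\epsilon\sigma\delta)))$. This gives the stated number of samples. ∎

## B Proofs of Convergence Rates and Shrinking

**Proof of Lemma 2.** Let $\Delta^{(t)}$ be the stochastic subgradients and $\alpha$ the step size. Expanding $\|\theta^{(t+1)}-\theta\|^2$ and telescoping, as in Zinkevich (2003), gives for any $\theta\in\Theta$ and any number of rounds
$$
\sum_t\langle\Delta^{(t)},\theta^{(t)}-\theta\rangle\le\frac{R^2}{2\alpha}+\frac{\alpha G^2}2\sum_t\|\lambda^{(t)}\|_1^2 .
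$$
By convexity, the regret in round $t$ is at most the conditional mean of the $t$-th term on the left, given the past, $\theta^{(t)}$ and $\lambda^{(t)}$. This remains true when $\lambda^{(t)}$ depends on $\theta^{(t)}$.

For (a), take expectations and use $\|\lambda\|_1^2\le\|\lambda\|_1$.

For (b), the right side is at most $RG\sqrt T$, and each term on the left lies in $[-RG,RG]$. By Hoeffding–Azuma, the total regret is at most $RG\sqrt T\big(1+\sqrt{2\ln(1/\delta')}\big)\le T\sigma/8$ with probability at least $1-\delta'$. ∎

**Proof of Lemma 3.** Let $D=\lceil\log_2n\rceil$ and $\zeta=\epsilon/(2D)$. We run stages $j=D,\dots,1$, where stage $j$ starts with a support of at most $(m+1)2^j$ models.

Partition this support into at most $2(m+1)$ groups of at most $2^{j-1}$ models. Estimate each group's conditional mean of $g$ to within $\zeta$ in every coordinate, by repeatedly drawing a model from the group's conditional distribution and sampling at it. By Hoeffding's inequality, $O(\zeta^{-2}\log(2mD/\delta))$ samples per group make all estimates in all stages accurate with probability at least $1-\delta$.

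Now reweight the groups to minimize the estimated objective, subject to no estimated constraint exceeding its value under the current weights. This linear program is feasible, and an optimal vertex keeps at most $m+1$ groups. The new support has at most $(m+1)2^{j-1}$ models, and each true mean has increased by at most $2\zeta$. After $D$ stages the support has at most $m+1$ models, and the total increase is at most $\epsilon$. ∎

## C Proofs of Lower Bounds

**Proof of Theorem 3.** Put $h=13\epsilon\le1$. Both parts use instances indexed by a hidden, uniformly random $s\in\mathcal S$, with $|\mathcal S|\ge4$. The proxies do not depend on $s$. At every $\theta$, at most one coordinate of $g(\theta)$ is nonzero, and that coordinate equals $h$. Samples have independent $\pm1$ coordinates.

The KL divergence of one sample from a vector of uniform signs is at most the corresponding $\chi^2$ divergence, which is at most $h^2$. By the chain rule, the mutual information between $s$ and the transcript is at most $nh^2$. If a successful output determines $s$, then Fano's inequality gives $\frac34\ln|\mathcal S|\le nh^2+\ln2$. Hence
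$$
n\ge\frac{\ln|\mathcal S|}{4h^2}. \tag{14}
$$

**Part (a).** Let $\Theta=[-1,1]$ and $\mathcal S=3\sigma\mathbb Z\cap[-1,1]$, so that $|\mathcal S|\ge\max\{5,1/(3\sigma)\}$. Take
$$
\tilde g_0=-\theta,\qquad\tilde g_1=\theta,\qquad g_0=h\,\mathbf 1[\theta<s-\sigma],\qquad g_1=h\,\mathbf 1[\theta>s+\sigma].
$$
For $\theta^*=s$, the envelope values in (7) and (8) are zero. A mixture satisfying (8) therefore puts mass at least $1-6\epsilon/h=7/13$ on $[s-\sigma,s+\sigma]$. These intervals are disjoint, so the mixture determines $s$, and (14) applies.

**Part (b).** Let $k=\min\{\lfloor m/2\rfloor,\lfloor1/(4\sigma^2)\rfloor\}\ge2$. Let $\Theta$ be the unit ball of $\mathbb R^k$, and let $\mathcal S=\{\pm1\}^k$. For each $j\in[k]$ and $e\in\{\pm1\}$, introduce a constraint with proxy $-e\theta_j$. Its true value is $h$ if $e=s_j$ and $j$ is the first index with $s_j\theta_j\le0$, and is $0$ otherwise. The objective, any remaining constraints, and their proxies are identically zero.

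Take $\theta^*=s/\sqrt k$. If $-s_j\theta_j\le-1/\sqrt k+\sigma$, then $s_j\theta_j>0$, so constraint $(j,s_j)$ vanishes at $\theta$. Constraint $(j,-s_j)$ vanishes everywhere. Thus (7) holds.

A single model with all constraint values at most $3\epsilon<h$ must have $s_j\theta_j>0$ for every $j$, so it determines $s$. Equation (14) gives $n\ge k\ln2/(4h^2)$. ∎
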